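# Strong convergence for continuous pseudomonotone variational inequalities in arbitrary Hadamard spaces and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Cho proved strong convergence to the minimum-norm solution of a solvable variational inequality in a Hilbert space, for a pseudomonotone, uniformly continuous and sequentially weakly continuous operator. With a different algorithm, we obtain this conclusion in every Hadamard space. If the problem is solvable and the operator is continuous and pseudomonotone, the iterates converge in the metric to the solution nearest to a prescribed point. No uniform continuity, weak continuity, local compactness, lower curvature bound or convexity of half-spaces is assumed. The algorithm has finite inner loops and stores a list of points, which may grow arbitrarily slowly. We also give a viscosity version for contractions with a known constant, and prove that continuous quasimonotone problems on nonempty bounded closed convex subsets of Hadamard spaces are solvable.

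**Keywords:** variational inequality problem; Hadamard space; pseudomonotone mapping; non-Lipschitz mapping; strong convergence

**Mathematics Subject Classifications:** 47J20; 47J25; 53C23; 65K15

## 1. Introduction

For a nonempty closed convex subset $C$ of a real Hilbert space $\mathcal H$ and a mapping $M:C\to\mathcal H$, the classical variational inequality asks for $x^*\in C$ with $\langle Mx^*,y-x^*\rangle\ge0$ for all $y\in C$. In terms of $T=I-M$, this problem involves only distances and segments. It therefore makes sense for a closed convex subset $C$ of a Hadamard space $(X,d)$ and a mapping $T:C\to X$. Write $(1-t)x\oplus ty$ for the point at fraction $t$ of the geodesic from $x$ to $y$, and put

$$F(x,y):=\lim_{t\downarrow0}\frac{d^2((1-t)x\oplus ty,\,Tx)-d^2(x,Tx)}{2t}.\tag{1}$$

The problem studied here is

$$\text{find }x^*\in C\text{ such that }F(x^*,y)\ge0\quad\forall y\in C.\tag{VIP}$$

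We write $S$ for its solution set. In a Hilbert space, $F(x,y)=\langle Mx,y-x\rangle$. For a vector field $M$ on a Cartan–Hadamard manifold, the choice $Tx=\exp_x(-Mx)$ gives $F(x,y)=\langle Mx,\exp_x^{-1}y\rangle$.

In Hilbert spaces, Tan, Li and Cho [1] combined the projection and contraction method with inertia and an Armijo rule. Their Mann-type schemes converge in norm to the minimum-norm solution, and their viscosity schemes to the fixed point of $P_S\circ f$ for a contraction $f$. They take $M$ pseudomonotone and uniformly continuous on $\mathcal H$, and sequentially weakly continuous on $C$. Quasimonotone operators are treated in [2, 3] under further hypotheses. Methods that accumulate half-spaces replace monotonicity by solvability of the Minty problem. See [4, 5] for finite dimensions, and [6] for Hilbert spaces and weak-to-strong continuous operators.

Less is known in nonlinear spaces. The existence theorem of Németh [7] and the extragradient method of Tang and Huang [8] concern finite-dimensional manifolds. Khatibzadeh and Ranjbar [9] studied an equivalent form of (VIP) in Hadamard spaces for nonexpansive $T$. The results on pseudomonotone equilibrium problems in [10, 11] require a bifunction that is convex in its second variable. However, the functions $y\mapsto\langle v,\exp_x^{-1}y\rangle$ on a Hadamard manifold are all convex only in the flat case [12]. Kimura [13] carried the shrinking projection method over to the real Hilbert ball, where half-spaces are convex. In a general Hadamard space, the sets $\{p:F(y,p)\le0\}$ need be neither convex nor weakly closed (Example 4.4). The usual projection and weak-limit arguments are then unavailable.

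This paper avoids both arguments. Its contributions are the following.

(i) In every Hadamard space, if $T$ is continuous and pseudomonotone and $S\neq\emptyset$, then $S$ is closed and convex, and Algorithm 3.1 converges strongly to the solution nearest to a given anchor. If $T$ is continuous and merely has a Minty solution, the algorithm still converges strongly to a solution (Theorem 3.1).

(ii) For continuous pseudomonotone $T$ with $S\ne\emptyset$, the viscosity limit of [1] can also be computed, provided that the contraction constant is known (Theorem 3.2).

(iii) If $C$ is bounded and $T$ is continuous and quasimonotone, then $S\ne\emptyset$ (Theorem 5.1).

(iv) Convergence to the nearest solution extends to continuous pseudomonotone problems in complete CAT(1) spaces. Here distances in $C$ must be less than $\pi$, $T$ must move points by at most $\pi/3$, and the anchor must lie at distance less than $\pi/2$ from $S$ (Theorem 5.2).

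We know of no earlier convergence or existence theorem for continuous pseudomonotone problems that covers all Hadamard spaces, or all infinite-dimensional Cartan–Hadamard manifolds. This is the novelty we claim. The Hilbert case removes two continuity hypotheses from [1], but there nested half-spaces offer another route. Our algorithm is more expensive than those of [1]: it has an inner loop, and its memory is unbounded, although it may grow as slowly as desired.

The method maintains inequalities $v+d^2(x,p)\le d^2(o,p)$, where $o$ is the anchor and $p$ is an unknown solution. They replace the half-spaces of Haugazeau [14] and of Takahashi, Takeuchi and Kubota [15]. We combine them by the optimal quadratic averaging rule of Drusvyatskiy, Fazel and Roy [16], which was devised for strongly convex minimization in Euclidean space. The inner loop is an Euler polygon of the kind used by Martin [17]. The existence proof adapts an alternative due to Aussel and Hadjisavvas [18].

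Section 2 collects the geometric tools, and Section 3 contains the algorithms and their analysis. Examples follow in Section 4, applications in Section 5, and closing remarks in Section 6.

## 2. Preliminaries

A *Hadamard space* is a complete geodesic metric space in which

$$d^2((1-t)x\oplus ty,\,p)\le(1-t)d^2(x,p)+t\,d^2(y,p)-t(1-t)d^2(x,y)\tag{2}$$

for all $x,y,p$ and $t\in[0,1]$. Geodesics are then unique. *Strong convergence* means convergence in the metric. We use the following standard facts [19–21].

**(P1)** $d((1-t)x\oplus ty,\,(1-t)x\oplus ty')\le t\,d(y,y')$.

**(P2)** $d^2(x,b)+d^2(y,a)-d^2(x,a)-d^2(y,b)\le2\,d(x,y)\,d(a,b)$.

**(P3)** Let $\lambda$ be a probability vector and $a_1,\dots,a_l\in X$. The function $\sum_i\lambda_id^2(\cdot,a_i)$ has a unique minimizer on each nonempty closed convex set. Its minimizer on $X$, the *barycenter*, depends continuously on $\lambda$ and lies in every closed convex set containing the $a_i$.

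**(P4)** The metric projection $P_C$ onto a nonempty closed convex set is well defined and nonexpansive.

**(P5)** (First variation, [20, Corollary II.3.6].) Let $\sigma$ be a unit-speed geodesic from $x$ to $y\ne x$, and let $a\ne x$. The right derivative of $d(\sigma(\cdot),a)$ at $0$ is $-\cos\angle_x(a,y)$, where $\angle$ is the Alexandrov angle. The same holds in CAT(1) spaces for distances less than $\pi$.

By (P5),

$$F(x,y)=-d(x,Tx)\,d(x,y)\cos\angle_x(Tx,y),\tag{3}$$

with value $0$ if either distance vanishes. Applying (P1) and (2), respectively, to the quotient in (1) gives

$$|F(x,y)-F(x,y')|\le d(x,Tx)\,d(y,y'),\tag{4}$$

$$2F(x,y)\le d^2(y,Tx)-d^2(x,Tx)-d^2(x,y).\tag{5}$$

If $x\in S$, then (5) shows that $x$ is the point of $C$ nearest to $Tx$. Conversely, if $x=P_C(Tx)$, all quotients in (1) with $y\in C$ are nonnegative. Hence

$$S=\{x\in C:x=P_C(Tx)\}.\tag{6}$$

The mapping $T$ is called

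1. *monotone* if $F(x,y)+F(y,x)\le0$ for all $x,y\in C$;
2. *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$ for all $x,y\in C$;
3. *quasimonotone* if $F(x,y)>0$ implies $F(y,x)\le0$ for all $x,y\in C$.

Each property implies the next. In a Hilbert space they are the usual properties of $M=I-T$. The set of *Minty solutions* is

$$D:=\{p\in C:F(y,p)\le0\ \ \forall y\in C\}.$$

If $T$ is pseudomonotone, then $S\subset D$.

**Lemma 2.1 ([22]).** *Let $A_1,\dots,A_l$ be closed subsets of the simplex $\Delta$ of probability vectors in $\mathbb R^l$. If each $\lambda\in\Delta$ belongs to some $A_i$ with $\lambda_i>0$, then $\bigcap_iA_i\ne\emptyset$.*

## 3. Main results

We work under three standing assumptions.

**(C1)** $C$ is a nonempty closed convex subset of a Hadamard space $X$.

**(C2)** $T:C\to X$ is continuous.

**(C3)** $\{\epsilon_n\}$ is a positive sequence tending to $0$, and $\mathcal N$ is an infinite set of positive integers.

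For $x\in C$ and $\gamma>0$, define the forward step

$$J_\gamma x:=\operatorname*{argmin}_{y\in C}\{\gamma\,d^2(y,Tx)+d^2(y,x)\}.$$

In a Hilbert space, $J_\gamma x=P_C\big(x-\frac{\gamma}{1+\gamma}Mx\big)$. In any Hadamard space, if $Tx\in C$, then $J_\gamma x=\frac1{1+\gamma}x\oplus\frac\gamma{1+\gamma}Tx$.

### 3.1. The anchored geodesic averaging algorithm

---

**Algorithm 3.1**

**Initialization:** Choose an anchor $o\in X$, $\zeta\in(0,1)$ and $R_1>0$. Put $(x_1,v_1)=(o,0)$ and $L_1=\{(o,0)\}$.

**Iterative steps:** Given $x_n$, $v_n$, $R_n$ and the finite list $L_n\subset X\times\mathbb R$, proceed as follows.

**Step 1.** Choose any $u_n$ with $d(u_n,x_n)\le\epsilon_n$, and put $y_{n,0}=P_C(u_n)$.

**Step 2.** For $j=0,1,\dots$, let $\gamma_{n,j}$ be the largest $\gamma\in\{1,\zeta,\zeta^2,\dots\}$ such that

$$d\big(Ty_{n,j},\,T(J_\gamma y_{n,j})\big)\le\epsilon_n,\tag{7}$$

and put $y_{n,j+1}=J_{\gamma_{n,j}}y_{n,j}$. Stop at the first $m=m_n$ for which

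$$\sum_{j<m}\big(\gamma_{n,j}+d(y_{n,j},y_{n,j+1})\big)\ge1.\tag{8}$$

Let $z_n$ be a point among $y_{n,0},\dots,y_{n,m_n}$ that is farthest from $x_n$.

**Step 3.** Put $e_n=5\epsilon_n(2R_n+5\epsilon_n)$. Choose $(a,w)\in L_n\cup\{(z_n,v_n-e_n)\}$ and $t\in[0,1]$ to maximize

$$(1-t)v_n+tw+t(1-t)d^2(x_n,a).\tag{9}$$

Let $\hat v_n$ be the maximum, and put $\hat x_n=(1-t)x_n\oplus ta$.

**Step 4.** If $\hat v_n\le R_n^2$, put $(x_{n+1},v_{n+1})=(\hat x_n,\hat v_n)$ and $R_{n+1}=R_n$. Let $L_{n+1}=L_n\cup\{(x_{n+1},v_{n+1})\}$ if $n+1\in\mathcal N$, and $L_{n+1}=L_n$ otherwise.

If $\hat v_n>R_n^2$, *restart*: put $(x_{n+1},v_{n+1})=(o,0)$, $R_{n+1}=2R_n$ and $L_{n+1}=\{(o,0)\}$.

---

**Remark 3.1.** One may take $u_n=x_n$. In a Hilbert space, the inertial rule of [1] is also admissible. For a pair $(a,w)$ with $a\neq x_n$, the best $t$ in (9) is the point of $[0,1]$ nearest to

$$\frac12+\frac{w-v_n}{2d^2(x_n,a)}.$$

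The pair $(o,0)$ produces a step towards the anchor, with a weight that is computed rather than prescribed. The list $L_n$ has at most $1+|\mathcal N\cap[1,n]|$ elements.

A *run* is a maximal block of consecutive iterations with the same $R_n$. Since $t=0$ is allowed in (9), the values $v_n$ are nonnegative and nondecreasing within a run.

The convergence proof rests on four lemmas. The first describes a single forward step.

**Lemma 3.1.** *Assume (C1). Let $x,p\in C$, $\gamma>0$ and $y=J_\gamma x$. Then:*

(a) $d(x,y)\le2\gamma\,d(x,Tx)$;

(b) $d^2(y,p)\le d^2(x,p)+\gamma\,[d^2(p,Tx)-d^2(y,Tx)]$;

(c) *if $F(y,p)\le0$, then $d(y,p)\le d(x,p)+2\gamma\,d(Tx,Ty)$.*

*Proof.* Comparing $y$ with $x$ in the definition of $J_\gamma x$ gives

$$d^2(x,y)\le\gamma\,[d^2(x,Tx)-d^2(y,Tx)]\le2\gamma\,d(x,Tx)\,d(x,y).$$

This proves (a).

Next compare $y$ with $y_t=(1-t)y\oplus tp\in C$, where $0<t\le1$. By (2),

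$$d^2(y_t,x)-d^2(y,x)\le t\,[d^2(x,p)-(1-t)d^2(y,p)].$$

The minimality of $y$ therefore yields

$$(1-t)d^2(y,p)\le d^2(x,p)+\gamma\,\frac{d^2(y_t,Tx)-d^2(y,Tx)}{t}.\tag{10}$$

By (2), the quotient in (10) is at most $d^2(p,Tx)-d^2(y,Tx)$. Letting $t\downarrow0$ gives (b).

By (P2), the same quotient is at most

$$\frac{d^2(y_t,Ty)-d^2(y,Ty)}{t}+2\,d(y,p)\,d(Tx,Ty).$$

Letting $t\downarrow0$ in (10) now gives

$$d^2(y,p)\le d^2(x,p)+2\gamma F(y,p)+2\gamma\,d(Tx,Ty)\,d(y,p).$$

Suppose that $F(y,p)\le0$. If $d(y,p)\le d(x,p)$, then (c) is clear. Otherwise,

$$d(y,p)\,[d(y,p)-d(x,p)]\le d^2(y,p)-d^2(x,p)\le2\gamma\,d(Tx,Ty)\,d(y,p),$$

and division by $d(y,p)$ gives (c). ∎

**Lemma 3.2.** *Assume (C1)–(C3). Every line search (7) terminates, and Step 2 is finite. Moreover, $\sum_{j<m_n}\gamma_{n,j}\le2$.*

*Proof.* Fix $n$ and $\bar y\in C$. Choose $r>0$ such that $d(Tx,T\bar y)\le\epsilon_n/2$ whenever $x\in C$ and $d(x,\bar y)\le2r$. For these $x$, the distance $d(x,Tx)$ is bounded by a constant $K$. Choose $\bar\gamma\in\{1,\zeta,\zeta^2,\dots\}$ with $2\bar\gamma K\le r$.

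If $x\in C$ and $d(x,\bar y)\le r$, then Lemma 3.1(a) gives $d(J_{\bar\gamma}x,\bar y)\le2r$. Hence $d(Tx,T(J_{\bar\gamma}x))\le\epsilon_n$. At every such $x$, the line search therefore terminates with a step of at least $\bar\gamma$.

Suppose that (8) never holds. Then $\gamma_{n,j}\to0$ as $j\to\infty$, and $\{y_{n,j}\}_j$ is a Cauchy sequence with a limit $\bar y\in C$. This contradicts the lower bound on the steps near $\bar y$.

Finally, the sum in (8) is less than $1$ before the last step, and the last step size is at most $1$. ∎

Call a pair $(a,w)\in X\times\mathbb R$ *valid for $p$* if

$$w+d^2(a,p)\le d^2(o,p).$$

**Lemma 3.3.** *Assume (C1)–(C3), and let iteration $n$ belong to the run that begins at iteration $s$. Let $p\in C$ satisfy $d(o,p)\le R_n$ and*

$$F(y_{k,j},p)\le0\qquad(s\le k\le n,\ 0\le j\le m_k).$$

*Then $(x_n,v_n)$ and $(\hat x_n,\hat v_n)$ are valid for $p$. In particular, iteration $n$ does not end in a restart.*

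*Proof.* The run starts with the single pair $(o,0)$, which is valid for $p$. Suppose that $s\le k\le n$ and that $(x_k,v_k)$ and all pairs in $L_k$ are valid for $p$. Since $v_k\ge0$, we have $d(x_k,p)\le R_k$.

By (P4), $d(y_{k,0},p)\le d(x_k,p)+\epsilon_k$. Lemma 3.1(c), (7) and Lemma 3.2 then give

$$d(z_k,p)\le d(x_k,p)+\epsilon_k+2\epsilon_k\sum_{j<m_k}\gamma_{k,j}\le d(x_k,p)+5\epsilon_k.$$

Consequently $d^2(z_k,p)\le d^2(x_k,p)+e_k$, so $(z_k,v_k-e_k)$ is valid for $p$.

Thus the pair $(a,w)$ chosen in Step 3 is valid for $p$. By (2),

$$\hat v_k+d^2(\hat x_k,p)\le(1-t)[v_k+d^2(x_k,p)]+t\,[w+d^2(a,p)]\le d^2(o,p).$$

In particular $\hat v_k\le R_k^2$, so no restart occurs. The pair $(x_{k+1},v_{k+1})$ and all pairs in $L_{k+1}$ are valid for $p$, which completes the induction. ∎

The next lemma takes the place of weak compactness. It assumes neither monotonicity nor the existence of a solution.

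**Lemma 3.4.** *Assume (C1)–(C3). Suppose that only finitely many restarts occur, and let $R$ be the final value of $R_n$. Then $\{x_n\}$ converges strongly to a point $x^*\in S$, and $\{v_n\}$ converges to a number $\bar v$ with*

$$d^2(o,x^*)\le\bar v\le R^2.\tag{11}$$

*Proof.* Let the last run begin at iteration $s$. For $n\ge s$, the sequence $\{v_n\}$ is nondecreasing and bounded by $R^2$. It therefore has a limit $\bar v\le R^2$.

First, we prove that $\{x_n\}$ converges. Let $k\in\mathcal N$ with $k>s$, and let $n\ge k$. Then $(x_k,v_k)\in L_n$. Taking this pair and $t=1/2$ in (9), we find

$$\bar v\ge v_{n+1}\ge\tfrac12(v_n+v_k)+\tfrac14d^2(x_n,x_k)\ge v_k+\tfrac14d^2(x_n,x_k).$$

Hence $d^2(x_n,x_k)\le4(\bar v-v_k)$ for all $n\ge k$. Since $\mathcal N$ is infinite, $\{x_n\}$ is a Cauchy sequence. Let $x^*$ be its limit.

Second, take the pair $(o,0)$ and a fixed $t\in(0,1)$ in (9). This gives

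$$v_{n+1}\ge(1-t)v_n+t(1-t)d^2(x_n,o).$$

Letting $n\to\infty$ yields $\bar v\ge(1-t)d^2(x^*,o)$. Letting $t\downarrow0$ proves (11).

Third, take the pair $(z_n,v_n-e_n)$ and $t=1/2$. We obtain

$$d^2(x_n,z_n)\le4(v_{n+1}-v_n)+2e_n\to0.$$

By the choice of $z_n$,

$$\max_{0\le j\le m_n}d(y_{n,j},x^*)\to0.\tag{12}$$

In particular, $x^*\in C$. Put $K=d(x^*,Tx^*)+1$. By (12) and continuity of $T$ at $x^*$, we have $d(y_{n,j},Ty_{n,j})\le K$ for all $j$ when $n$ is large. For such $n$, Lemma 3.1(a) and (8) imply

$$\sum_{j<m_n}\gamma_{n,j}\ge\frac1{1+2K}.\tag{13}$$

Finally, suppose that $x^*\notin S$. By (6), there is $p\in C$ with

$$c:=d^2(x^*,Tx^*)-d^2(p,Tx^*)>0.$$

By (12) and continuity of $T$ at $x^*$, for all large $n$ and all $j<m_n$,

$$d^2(p,Ty_{n,j})-d^2(y_{n,j+1},Ty_{n,j})\le-c/2.$$

Summing Lemma 3.1(b) over $j$ and using (13), we get

$$d^2(y_{n,m_n},p)\le d^2(y_{n,0},p)-\frac{c}{2(1+2K)}.$$

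By (12), both squared distances tend to $d^2(x^*,p)$. This is a contradiction, so $x^*\in S$. ∎

**Theorem 3.1.** *Assume (C1)–(C3), and let $\{x_n\}$ be generated by Algorithm 3.1.*

(a) *If $D\neq\emptyset$, then only finitely many restarts occur, and $\{x_n\}$ converges strongly to a point $x^*\in S$. Moreover, $d(o,x^*)\le d(o,p)$ for every $p\in D$.*

(b) *Suppose that $T$ is pseudomonotone and $S\ne\emptyset$, or more generally that $\emptyset\ne S\subset D$. Then $S$ is closed and convex, and $\{x_n\}$ converges strongly to $x^*=P_S(o)$. Throughout the last run,*

$$d^2(x_n,x^*)\le d^2(o,x^*)-v_n,\tag{14}$$

*and the right-hand side tends to $0$.*

(c) *If $S=\emptyset$, then $R_n\to\infty$.*

*Proof.* (a) Let $p\in D$. By Lemma 3.3, no restart occurs once $R_n\ge d(o,p)$. Each restart doubles $R_n$, so there are only finitely many. Lemma 3.4 gives $x_n\to x^*\in S$. Let $R$ be the final radius.

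If $d(o,p)>R$, then $d(o,x^*)<d(o,p)$ by (11). If $d(o,p)\le R$, then $(x_n,v_n)$ is valid for $p$ throughout the last run. Passing to the limit and using (11), we obtain

$$d^2(o,x^*)+d^2(x^*,p)\le\bar v+d^2(x^*,p)\le d^2(o,p).\tag{15}$$

In both cases $d(o,x^*)\le d(o,p)$.

(b) The set $S$ is closed by (6), (P4) and (C2). To prove convexity, let $p,q\in S$ be distinct, and let $o'$ lie on the geodesic joining them. Apply (a) with anchor $o'$ and $R_1=d(p,q)$, and call the limit $x'\in S$. Inequality (15), with $o'$ and $x'$ in place of $o$ and $x^*$, holds for both $p$ and $q$. If $x'\ne o'$, it gives

$$d(p,q)\le d(p,x')+d(x',q)<d(p,o')+d(o',q)=d(p,q),$$

which is impossible. Hence $o'=x'\in S$.

Return to the anchor $o$. Since $S\subset D$, part (a) shows that $x^*=P_S(o)$. By (11), Lemma 3.3 applies to $p=x^*$ and gives (14). Taking $p=x^*$ in (15) gives $\bar v=d^2(o,x^*)$.

(c) By Lemma 3.4, infinitely many restarts occur. ∎

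### 3.2. The viscosity-type algorithm

We add one assumption.

**(C4)** $f:X\to X$ is a contraction with a known constant $\kappa\in[0,1)$.

Fix the parameters of Algorithm 3.1, take $u_n=x_n$, and fix a rule for breaking ties. Let $\Phi_n(w)$ be its $n$th iterate when the anchor is $f(w)$. In the setting of Theorem 3.1(b), $\Phi_n(w)\to P_S(f(w))$, but no rate is known. The next scheme therefore revises its earlier approximations, in the manner of the finite injury constructions of computability theory.

---

**Algorithm 3.2**

**Initialization:** Choose $w_0\in X$ and start with the list $(w_0)$.

**Iterative steps:** At iteration $n$, let $(w_0,\dots,w_k)$ be the current list.

**Step 1.** Select the least $j<k$ with $d(w_{j+1},\Phi_n(w_j))>2^{-j}$. If there is none, select $j=k$. Replace the list by $(w_0,\dots,w_j,\Phi_n(w_j))$.

**Step 2.** Output $q_n=w_m$, where $m\ge1$ is the largest index of the new list such that

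$$d(w_{i+1},w_i)\le\kappa\,d(w_i,w_{i-1})+3\cdot2^{-i}\qquad(1\le i<m).\tag{16}$$

---

**Theorem 3.2.** *Assume (C1)–(C4). Let $T$ be pseudomonotone and $S\neq\emptyset$. Then the sequence $\{q_n\}$ of Algorithm 3.2 converges strongly to the unique point $x^*$ with $x^*=P_S(f(x^*))$.*

*Proof.* By Theorem 3.1(b) and (P4), $\Phi=P_S\circ f$ is a $\kappa$-contraction, and $\Phi_n\to\Phi$ pointwise. Let $x^*$ be the fixed point of $\Phi$.

We show by induction that each index $j$ is selected only finitely often. Suppose that this holds for all smaller indices. From some time on, the entries $w_0,\dots,w_j$ are then present and constant, and $d(\Phi_n(w_j),\Phi(w_j))\le2^{-j-1}$. If $j$ is selected after that time, the new entry $w_{j+1}$ lies within $2^{-j}$ of every later $\Phi_n(w_j)$. So $j$ is never selected again.

Each entry therefore has a final value $\bar w_j$, and $d(\bar w_{j+1},\Phi(\bar w_j))\le2^{-j}$. It follows that

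$$d(\bar w_{j+1},x^*)\le\kappa\,d(\bar w_j,x^*)+2^{-j},$$

so $\bar w_j\to x^*$. The triangle inequality also shows that the final values satisfy the inequality in (16) for every $i\ge1$.

Define $\delta_0=d(\bar w_1,\bar w_0)$ and $\delta_i=\kappa\delta_{i-1}+3\cdot2^{-i}$. Then $\sum_i\delta_i<\infty$. Fix $l\ge1$. For large $n$, the list begins with $\bar w_0,\dots,\bar w_l$, so $m\ge l$. By (16), $d(w_{i+1},w_i)\le\delta_i$ for all $i<m$. Hence

$$\limsup_{n\to\infty}d(q_n,x^*)\le d(\bar w_l,x^*)+\sum_{i\ge l}\delta_i.$$

Letting $l\to\infty$ finishes the proof. ∎

## 4. Examples

The first three examples specialize the theorems. The fourth exhibits the obstacles described in the introduction.

**Example 4.1 (Hilbert spaces).** Let $M:C\to\mathcal H$ be continuous and pseudomonotone on $C$, and suppose that a solution exists. With $T=I-M$ and $o=0$, Algorithm 3.1 converges in norm to the minimum-norm solution. Under (C4), Algorithm 3.2 converges to the fixed point of $P_S\circ f$. These are the limits in Theorems 3.1–3.6 of [1].

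**Example 4.2 (Manifolds).** A complete, simply connected Riemannian manifold of nonpositive curvature, modelled on a Hilbert space, is a Hadamard space [23]. Let $M$ be a continuous pseudomonotone vector field on a closed convex subset $C$, and put $Tx=\exp_x(-Mx)$. If the problem

$$\langle Mx^*,\exp_{x^*}^{-1}y\rangle\ge0\quad\forall y\in C$$

is solvable, Algorithm 3.1 converges to its solution nearest to $o$. The dimension may be infinite, and the curvature may be variable and unbounded below.

**Example 4.3 (Fixed points).** Under (C1), let $T:C\to C$ be continuous with $\operatorname{Fix}T\ne\emptyset$. Suppose that

$$d^2(Tx,p)\le d^2(x,p)+d^2(x,Tx)\qquad(x\in C,\ p\in\operatorname{Fix}T).$$

Every quasi-nonexpansive mapping satisfies this inequality. By (5) and (6), $S=\operatorname{Fix}T\subset D$. Thus Algorithm 3.1 converges to the fixed point nearest to $o$, without a demiclosedness assumption.

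**Example 4.4.** Let $Z$ be the metric tree formed by countably many unit segments with a common endpoint $c$ and tips $a_1,a_2,\dots$. Take $X=C=Z\times\mathbb R$. Put $b=(c,-1)$ and $p_k=(a_k,0)$, and define

$$\theta(x)=\min\Big\{1,\ \inf_{k\ge2}\big(k\,d(x,p_k)+\tfrac1k\big)\Big\},\qquad Tx=(1-\theta(x))x\oplus\theta(x)b.$$

The points $p_k$ are at mutual distance $2$, so $\theta$ is positive and continuous. The constant mapping $x\mapsto b$ is monotone by (5). By (3), $F(x,y)$ is $\theta(x)$ times the bifunction of that mapping. Hence $T$ is continuous and pseudomonotone, $S=\{b\}$, and Theorem 3.1(b) applies.

Recall that a bounded sequence converges *weakly* to $z$ if $z$ minimizes $\limsup_k d(\cdot,z_k)$ for each of its subsequences $\{z_k\}$. Here $(a_k,s)$ converges weakly to $(c,s)$ for each $s$. Three customary properties fail.

- $T$ is not uniformly continuous on bounded sets. The points $p_k$ and $(a_k,1/k)$ are at distance $1/k$, while their images are at distance $\sqrt2\,(1-1/k)$.
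- Weak limits of approximate solutions need not be solutions. Indeed, $d(p_k,Tp_k)=\sqrt2/k\to0$, but $(c,0)\notin S$.
- The set $\{p:F(p_1,p)\le0\}$ is neither convex nor weakly closed. From (1), $F(p_1,(a_k,2))=0$ for $k\ge2$, whereas $F(p_1,(c,2))=1$. The point $(c,2)$ is the midpoint of any two of the points $(a_k,2)$, and also their weak limit.

## 5. Applications

### 5.1. Existence of solutions

The algorithm yields an existence theorem in which neither compactness nor convexity of $F(x,\cdot)$ is needed.

**Theorem 5.1.** *Assume (C1) and (C2). If $C$ is bounded and $T$ is quasimonotone, then $S\neq\emptyset$.*

*More precisely, run Algorithm 3.1 under (C3) with $R_1\ge\sup_{p\in C}d(o,p)$. If no restart occurs, then $\{x_n\}$ converges strongly to a solution. Otherwise, some barycenter of the finitely many points $y_{k,j}$ generated up to the first restart is a solution.*

*Proof.* The first case is Lemma 3.4. Suppose that the first restart occurs at iteration $n$, and list the points $y_{k,j}$ with $k\le n$ as $a_1,\dots,a_l$. By Lemma 3.3, no $p\in C$ satisfies $F(a_i,p)\le0$ for all $i$.

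For $\lambda\in\Delta$, let $b(\lambda)\in C$ be the barycenter of these points. The sets

$$A_i=\{\lambda\in\Delta:F(a_i,b(\lambda))\le0\}$$

are closed by (P3) and (4), and their intersection is empty. By Lemma 2.1, there is $\lambda\in\Delta$ such that $b=b(\lambda)$ satisfies

$$F(a_i,b)>0\quad\text{whenever }\lambda_i>0.\tag{17}$$

Fix $q\in C$. For $t\in(0,1)$, let $b_t\in C$ be the barycenter with weights $(1-t)\lambda_i$ at $a_i$ and $t$ at $q$. By (P3), $b_t\to b$ as $t\downarrow0$.

The angle in (3) is symmetric in its two arguments. By (P5), $F(b_t,a)$ is therefore also the right derivative at $\tau=0$ of

$$\tau\mapsto\tfrac12d^2((1-\tau)b_t\oplus\tau Tb_t,\,a).$$

Since $b_t$ minimizes its weighted sum of squared distances over all of $X$,

$$(1-t)\sum_i\lambda_iF(b_t,a_i)+t\,F(b_t,q)\ge0.\tag{18}$$

For small $t$, (17) and (4) give $F(a_i,b_t)>0$ whenever $\lambda_i>0$. Quasimonotonicity then gives $F(b_t,a_i)\le0$ for these $i$. By (18), $F(b_t,q)\ge0$, and (5) yields $d(b_t,Tb_t)\le d(q,Tb_t)$.

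Letting $t\downarrow0$, we obtain $d(b,Tb)\le d(q,Tb)$. Since $q\in C$ was arbitrary, $b\in S$ by (6). ∎

### 5.2. Spaces with a positive upper curvature bound

Let $(Y,\rho)$ be a complete CAT(1) space, such as the unit sphere of a Hilbert space with its angular metric. Its Euclidean cone $X$ consists of an apex and the pairs $(x,r)$ with $x\in Y$ and $r>0$. The metric is given by

$$d^2((x,r),(y,s))=r^2+s^2-2rs\cos\min\{\rho(x,y),\pi\},$$

where the apex has radius $0$. The cone is a Hadamard space, and the part of it lying over a geodesic of length less than $\pi$ is a flat sector [20, I.5.9, I.5.10 and II.3.14].

**Theorem 5.2.** *Let $C\subset Y$ be nonempty and closed. Suppose that any two points of $C$ are at distance less than $\pi$, and that the geodesic joining them lies in $C$. Let $T:C\to Y$ be continuous with $\rho(x,Tx)\le\pi/3$ for all $x\in C$. Define $F$ by (3), using $\rho$, and let $S$ be the solution set of (VIP).*

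*Suppose that $T$ is pseudomonotone, that $S\ne\emptyset$, and that $o\in Y$ satisfies $\rho(o,S)<\pi/2$. Then $S$ has a unique point $x^*$ nearest to $o$.*

*Let $\tilde C$ be the cone over $C$. Define $\tilde T:\tilde C\to X$ by fixing the apex and setting*

$$\tilde T(x,r)=\Big(Tx,\ \frac{r}{\cos\rho(x,Tx)}\Big).$$

*Under (C3), Algorithm 3.1 for $(\tilde C,\tilde T)$ with anchor $(o,1)$ converges to $(x^*,\cos\rho(o,x^*))$. In particular, the $Y$-components of the iterates are eventually defined and converge to $x^*$.*

*Proof.* The set $\tilde C$ is closed and convex. Since $\cos\rho(x,Tx)\ge1/2$, the mapping $\tilde T$ is continuous, also at the apex. Let $\tilde F$ be its bifunction.

Take $(x,r),(y,s)\in\tilde C$ with $r,s>0$, and put $\ell=\rho(x,y)$ and $\beta=\rho(x,Tx)$. Let $\sigma$ be the unit-speed geodesic from $x$ to $y$. The cone geodesic between the two points is $(\sigma(\varphi(t)),h(t))$, where

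$$h(t)e^{i\varphi(t)}=(1-t)r+ts\,e^{i\ell}.$$

Thus $h(0)=r$ and $\varphi'(0)=s\sin\ell/r$. For small $t$, half its squared distance from $\tilde T(x,r)$ equals, up to a constant,

$$\tfrac12h(t)^2-\frac{r\,h(t)}{\cos\beta}\cos\rho\big(\sigma(\varphi(t)),Tx\big).$$

Differentiate at $t=0$ using (P5). The terms containing $h'(0)$ cancel, and we obtain

$$\tilde F((x,r),(y,s))=-rs\,\tan\beta\,\sin\ell\,\cos\angle_x(Tx,y),$$

with value $0$ if $\beta=0$ or $\ell=0$. This has the same sign as $F(x,y)$.

If the second argument is the apex, the geodesic is radial and the same cancellation gives $\tilde F=0$. If the first argument is the apex, then $\tilde F=0$ by (3). Hence $\tilde T$ is pseudomonotone, and its solution set $\tilde S$ is the cone over $S$.

By Theorem 3.1(b), the iterates converge to the unique point of $\tilde S$ nearest to $(o,1)$. If $\rho(o,x)<\pi/2$, the distance from $(o,1)$ to the ray over $x$ is $\sin\rho(o,x)$, attained at radius $\cos\rho(o,x)$. Otherwise that distance is $1$. Since $\rho(o,S)<\pi/2$, the nearest point of $\tilde S$ is not the apex. It therefore has the stated form, and $x^*$ is the unique minimizer of $\rho(o,\cdot)$ on $S$. ∎

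**Remark 5.1.** For a vector field $M$ on a Hilbert sphere, the bound $\pi/3$ imposes no restriction on $M$. One may take $Tx=\exp_x\big(-Mx/(1+\|Mx\|)\big)$, since this positive rescaling changes neither the solutions nor pseudomonotonicity.

## 6. Conclusions

The nearest solution of a solvable, continuous, pseudomonotone variational inequality can be computed as a strong limit in any Hadamard space. The main observation is that two valid pairs with distant centers and nearly equal values average to a valid pair of larger value. Boundedness of the values then forces the iterates to be a Cauchy sequence, so continuity at the limit suffices. The same observation gives solvability of continuous quasimonotone problems on nonempty bounded closed convex sets.

We have not proved a convergence rate or tested the algorithms numerically. We also leave open whether the stored list can be kept bounded in every Hadamard space.
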